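\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Critical integrability for the $\chi^2$ test of marginals]
{Critical integrability of the density for the chi-square test of
marginal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{chi-square divergence, linear constraints, marginal
distributions, copulas, graph Laplacian}

\begin{abstract}
The chi-square statistic of Broniatowski and Leorato for prescribed
marginals has a normal null limit when the copula density is bounded away
from zero. We determine which $L^p$ conditions can replace this bound, for
$n$ observations and $m\to\infty$ equiprobable cells per margin with
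$m^2\log m=o(n)$.

For two marginals the normal limit holds for every density in $L^{7/4}$, and
it fails for a positive density that lies in $L^p$ for all $p<7/4$. For three
or more marginals it holds for every positive density in $L^2$, while for a
positive density that lies in $L^p$ for all $p<2$ the statistic is infinite
with probability tending to one. Both examples work for all dyadic grids in
the above range that grow at least like a power of $n$.
\end{abstract}
\maketitle

\section{Introduction}

A set of marginal distributions can be tested by measuring how far the sample
must be reweighted in order to fit them. With a quadratic cost, this
reweighting is the adjustment of Deming and Stephan \cite{DS}. Bickel, Ritov
and Wellner \cite{BRW} used it for estimation with a growing number of cells,
and Broniatowski and Leorato \cite{BL} derived a test from it. This paper
shows how far their assumption on the joint distribution can be relaxed. We
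begin with some notation.

Fix $d\ge2$ and let $\Omega$ be the set of probability measures on $[0,1]^d$
with uniform marginals. Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$ and
empirical measure $P_n$. The null hypothesis is $H_0:P\in\Omega$, and we assume
throughout that it holds. Cut $[0,1]$ into $m=m(n)$ intervals $I_1,\dots,I_m$
of length $1/m$, called cells. The test statistic is
\begin{equation}\label{eq:T}
T=n\inf_Q\int\Big(\frac{dQ}{dP_n}-1\Big)^2dP_n ,
\end{equation}
where $Q$ ranges over the signed measures carried by the sample such that
$Q(x_r\in I_i)=1/m$ for all $r\le d$ and $i\le m$. If there is no such $Q$
then $T=\infty$. Apart from the total mass there are $k=d(m-1)$ constraints.

Theorems 3.13 and 3.15 of \cite{BL} state that
\begin{equation}\label{eq:clt}
\frac{T-k}{\sqrt{2k}}\overset{d}{\longrightarrow}N(0,1)
\end{equation}
when $P$ has a density bounded below by a positive constant and $m\to\infty$,
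provided that $m^7=o(n)$ or, for $d=2$, that $m^3\log^2n=o(n)$. The lower
bound on the density comes from \cite{BRW}, and Remark 3.12 of \cite{BL}
suggests that the approach needs it. It is a strong assumption: it excludes,
for example, every bivariate Gaussian copula except the independent one.

The lower bound serves to make the empirical covariance matrix of the
constraints close to the true one in every direction. Later work on a growing
number of constraints, mostly in the setting of empirical likelihood, relies
on the same closeness. It is obtained from eigenvalue and moment bounds in
\cite{HMV} and \cite{PS}, and from a linear model for the constraint vector in
\cite{CPQ}. Shen and Xu \cite{SX} reach $k=o((n/\log n)^{2/3})$ when the
standardized constraints are uniformly sub-Gaussian, which indicators of
shrinking cells are not. A spectral gap also enters the analysis of raking in
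\cite{LMPH}.

For two marginals we show that this closeness is not needed, and that an
\emph{upper} integrability condition on the density is enough. We work under
\begin{itemize}
\item[(C1)] $m\to\infty$ and $m^2\log m=o(n)$.
\end{itemize}
This contains both ranges in \cite{BL}; we do not claim that it is optimal.
Section 2 compares $T$ with the sum $U$ of the marginal Pearson statistics. In
Section 3 we prove, for $d=2$ and every $P\in\Omega$, that
\[
T=U+O_P(\kappa^2)+o_P(\sqrt m),
\]
where $\kappa-1$ is the mean square contingency of the table of cell
probabilities. It follows that \eqref{eq:clt} holds for every density in
$L^{7/4}$. The density may vanish on large sets, and the maximal correlation
of the two coordinates may be one.

In Section 4 we show that $7/4$ cannot be lowered. We construct a single
positive density, belonging to $L^p$ for all $p<7/4$, under which the test
rejects the true hypothesis with probability tending to one whenever (C1)
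holds together with
\begin{itemize}
\item[(C2)] $m$ is a power of $2$ and $\log n=O(\log m)$.
\end{itemize}
Section 5 treats $d\ge3$. Among positive densities the critical exponent is
then $2$, and below it the constraints in \eqref{eq:T} may have no solution at
all.

The main step is a uniform bound on the solution of the dual problem, with the
sample read as an electrical network. It uses the flux through the level sets
of a voltage, as in Benjamini and Kozma \cite{BK} and Alev et al.\
\cite{AALO}; see \cite{KM} for related $\ell_1$ bounds on expanders. Our graphs
need not expand, or even be connected. We count the bottlenecks instead, by
means of test functions with disjoint supports, as in the easy half of the
higher order Cheeger inequalities \cite{LOT}.

\section{The test statistic}

\subsection{Notation and basic properties}

We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a
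set, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and
$A^+$ for the Moore--Penrose inverse. Constants $C$ depend on $d$ only.

For $x\in[0,1]^d$, let $\xi(x)\in\mathbb R^{dm}$ have coordinates
$\one\{x_r\in I_i\}$. Put $\xi_t=\xi(X_t)$ and
\[
\mu=\frac nm,\qquad Y_t=\xi_t-\frac{\one}{m},\qquad
b=\sum_{t=1}^nY_t,\qquad L=\sum_{t=1}^n\xi_t\xi_t'.
\]
Write $Q\{X_t\}=(1-u_t)/n$ in \eqref{eq:T}. Then $T$ is the minimum of
$\sum u_t^2$ subject to $\sum u_t\xi_t=b$. This gives the dual representation
of \cite{BL},
\begin{equation}\label{eq:dual}
T=\sup_{\phi\in\mathbb R^{dm}}\big(2b'\phi-\phi'L\phi\big),
\end{equation}
and $T=b'L^+b$ when $b$ is in the range of $L$.

For $r\ne s$ let $\Pi_{rs}$ be the doubly stochastic matrix with entries
$mP(x_r\in I_i,\,x_s\in I_j)$, and define
\[
\kappa=\max_{r\neq s}\|\Pi_{rs}\|_F^2,\qquad\text{so that }1\le\kappa\le m.
\]
The matrix $M=mE\xi_1\xi_1'$ has identity blocks on the diagonal and blocks
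$\Pi_{rs}$ elsewhere. With $\Gamma=mEY_1Y_1'=M-\one\one'/m$ we have
\begin{equation}\label{eq:M}
EL=\mu M,\qquad 0\preceq\Gamma\preceq M\preceq dI,\qquad
\|M-I\|_F^2\le d(d-1)\kappa .
\end{equation}

\begin{lem}\label{lem:kappa}
Let $P$ be fixed, with bivariate marginal densities in $L^p$. Then
$\kappa=o(m^{2-p})$ as $m\to\infty$ if $1\le p<2$, and $\kappa=O(1)$ if $p=2$.
\end{lem}

\begin{proof}
Let $f$ be the density of $(x_r,x_s)$, and let $\bar f$ be its average over
each square $I_i\times I_j$. Then $\|\Pi_{rs}\|_F^2=\int\bar f^2$ and
$\bar f\le m$. Jensen's inequality settles the case $p=2$. For $p<2$, the
decomposition $f=(f\wedge A)+(f-A)_+$ and Jensen's inequality give
\[
\int\bar f^2\le 2A^2+2m^{2-p}\int(f-A)_+^p .
\]
Divide by $m^{2-p}$, then let $m\to\infty$ and $A\to\infty$ in this order.
\end{proof}

We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tr}. For independent
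centered symmetric $N\times N$ matrices with $\|Z_t\|\le R$ and
$\|\sum EZ_t^2\|\le v$, it bounds $\Pr(\|\sum Z_t\|\ge x)$ by
$2N\exp\{-x^2/(2v+2Rx/3)\}$. Since $|\xi_t|^2=d$, we obtain
\begin{equation}\label{eq:bern}
\Pr\big(\|L-\mu M\|\ge x\big)\le2dm\exp\Big(-\frac{x^2}{2d^2\mu+2dx/3}\Big).
\end{equation}
Under (C1), integration gives $E\|L-\mu M\|^2\le C\mu\log m$ for large $n$.

\subsection{Comparison with the Pearson statistics}

Define
\[
U=\frac{|b|^2}{\mu},\qquad W=2U-\frac{b'Lb}{\mu^2},\qquad
\rho=m\sqrt{\frac{\log m}{\mu}} .
\]
Thus $U$ is the sum of the $d$ marginal Pearson statistics. The choice
$\phi=b/\mu$ in \eqref{eq:dual} shows that $T\ge W$. Condition (C1) gives
$\rho=o(\sqrt m)$.

\begin{prop}\label{prop:U}
Assume \emph{(C1)}, and let $P\in\Omega$ possibly depend on $n$. Then
\begin{enumerate}
\item[(i)] $EU=k$ and $\operatorname{Var}U\le Cm$;
\item[(ii)] $E|W-U|\le C(\kappa+\rho)$ for large $n$;
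\item[(iii)] if $\kappa=o(m)$, then $(U-k)/\sqrt{2k}$ converges in
distribution to $N(0,1)$.
\end{enumerate}
\end{prop}

\begin{proof}
For a symmetric matrix $A$,
\begin{equation}\label{eq:quad}
\frac{b'Ab}{\mu}=\frac1\mu\sum_tY_t'AY_t+\frac2\mu\sum_{s<t}Y_s'AY_t .
\end{equation}
The second term is centered, and its variance is at most
$2\tr(A\Gamma A\Gamma)\le2d^2\|A\|_F^2$.

(i) Take $A=I$. As $|Y_t|^2=k/m$, the first term of \eqref{eq:quad} equals $k$.

(ii) We have $U-W=b'(M-I)b/\mu+b'(L-\mu M)b/\mu^2$. If the coordinates of
$X_t$ lie in the cells numbered $i_1,\dots,i_d$, then
\[
Y_t'(M-I)Y_t=\sum_{r\ne s}\big(\Pi_{rs}(i_r,i_s)-1/m\big).
\]
Moreover $E\,\Pi_{rs}(i_r,i_s)=\|\Pi_{rs}\|_F^2/m$. So \eqref{eq:quad} and
\eqref{eq:M} give $E|b'(M-I)b|/\mu\le C\kappa$. The remaining term is at most
$U\|L-\mu M\|/\mu$ in absolute value, and this has mean at most $C\rho$ by the
Cauchy--Schwarz inequality.

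(iii) Let $h$ be a symmetric degenerate kernel depending on $n$, and put
$g(x,y)=Eh(X_1,x)h(X_1,y)$. By Hall \cite[Theorem 1]{Ha}, the sum
$\sum_{s<t}h(X_s,X_t)$ is asymptotically normal with mean zero and variance
$n^2Eh^2/2$, provided that $Eg^2+n^{-1}Eh^4=o((Eh^2)^2)$. A law depending on $n$
is covered by writing each $X_t$ as a function of a uniform variable. Here
$h(X_s,X_t)=Y_s'Y_t$, so that $|h|\le d$ and
\[
m^2Eh^2=\tr\Gamma^2=k+\sum_{r\ne s}\big(\|\Pi_{rs}\|_F^2-1\big)\sim k,\qquad
m^4Eg^2=\tr\Gamma^4\le Cm .
\]
The ratio in Hall's condition is $O(1/m+m/n)$, and the claim follows.
\end{proof}

\section{Test of two marginal distributions}

In this section $d=2$, condition (C1) holds, and $P\in\Omega$ may depend on
$n$. Since $T\ge W$, it will be enough to bound the mean of $T$ from above on
an event of probability close to one.

\subsection{The sample as a graph}

Regard the $2m$ coordinates as vertices: $m$ rows and $m$ columns. Each
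observation is an edge between its row and its column. Let $\sigma$ be the
vector equal to $1$ on the rows and to $-1$ on the columns. In this section
only, we reverse the sign of the column coordinates. This changes neither $T$,
$U$, $W$ nor the spectrum of $M$. Now $\xi_t$ is $1$ at the row of $X_t$ and $-1$
at its column, $Y_t=\xi_t-\sigma/m$, and $L$ is the Laplacian of the sample
graph.

Let $K$ be the number of eigenvalues of $M$ smaller than $1/2$, and let $F$ be
the span of the eigenvectors for the other eigenvalues. Zero is an eigenvalue,
so \eqref{eq:M} gives
\begin{equation}\label{eq:K}
1\le K\le\min(8\kappa,2m).
\end{equation}

For any multigraph $G$ whose edges $e$ join rows to columns, put
\[
L_G=\sum_{e\in G}\xi_e\xi_e',\qquad b_G=\sum_{e\in G}\xi_e-\mu\sigma,\qquad
\phi_G=L_G^+b_G,\qquad T_G=b_G'\phi_G .
\]
Here $\mu=n/m$ whatever the number of edges. For a set $S$ of vertices,
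$\partial S$ is the set of edges with exactly one end in $S$. We call $S$
\emph{balanced} if $\sigma'\one_S=0$. Put $\tau=\mu/20$, and call $G$
\emph{good} if
\begin{itemize}
\item[(G1)] $\phi'L_G\phi\ge\mu|\phi|^2/4$ for all $\phi\in F$;
\item[(G2)] every $S$ with $|\partial S|\le\tau$ is balanced.
\end{itemize}

\begin{lem}\label{lem:good}
Let $\mathcal E$ be the event that the sample graph is good and remains good
after the deletion of any one edge. Then $\Pr(\mathcal E^c)=O(n^{-A})$ for every
$A>0$, uniformly in $P\in\Omega$.
\end{lem}

\begin{proof}
The indicator that edge $t$ belongs to $\partial S$ is $|\xi_t'\one_S|$, and
$E\xi_t'\one_S=\sigma'\one_S/m$. If $S$ is not balanced, $\sigma'\one_S$ is a
nonzero integer, so $|\partial S|$ is binomial with mean at least $\mu$.
Chernoff's bound gives $\Pr(|\partial S|\le\mu/2)\le e^{-\mu/8}$. Combine this
with \eqref{eq:bern}. Outside an event of probability at most
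$4^me^{-\mu/8}+4me^{-\mu/210}$, all unbalanced sets have $|\partial S|>\mu/2$
and $\|L-\mu M\|\le\mu/5$.

Deleting an edge lowers $|\partial S|$ by at most $1$, and lowers
$\phi'L\phi$ by at most $2|\phi|^2$. The two properties above therefore imply
$\mathcal E$ when $\mu\ge40$. Finally, $\mu/m\to\infty$ and $\mu\ge\sqrt n$ for
large $n$.
\end{proof}

\subsection{A bound for the dual solution}

The next lemma is deterministic. It assumes nothing about the size of the $K$
smallest eigenvalues of $L_G$.

\begin{lem}\label{lem:pot}
If $G$ is good, then $L_G\phi_G=b_G$ and
\[
\max_u|\phi_G(u)|\le K+13\sqrt{KT_G/\mu}.
\]
\end{lem}

\begin{proof}
We drop the subscript $G$ in this proof. By (G2) every connected component is
balanced. Hence $b$ is orthogonal to $\ker L$, so $L\phi=b$ and
$T=\phi'L\phi$. Since $F$ has codimension $K$, condition (G1) implies that
\begin{equation}\label{eq:dim}
\text{a subspace on which }g'Lg\le\mu|g|^2/5\text{ has dimension at most }K.
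\end{equation}

The vector $\phi$ sums to zero on each component. It is thus enough to bound
$|\phi(u)-\phi(w)|$ for distinct vertices $u,w$ of the same component. Let $v$
solve $Lv=\one_{\{u\}}-\one_{\{w\}}$, with $v(w)=0$ and $v=0$ on the other
components. By the maximum principle, $0\le v\le v(u)$. For $0\le s<v(u)$ the
set $S_s=\{v>s\}$ contains $u$ and not $w$. Consequently
\begin{equation}\label{eq:flux}
\sum_{e\in\partial S_s}|\xi_e'v|=\one_{S_s}'Lv=1,
\end{equation}
and
\begin{equation}\label{eq:coarea}
\phi(u)-\phi(w)=b'v=\int_0^{v(u)}b'\one_{S_s}\,ds .
\end{equation}
The values of $v$ cut $[0,v(u))$ into intervals, which we call gaps. On each
gap $S_s$ is a fixed set $S$. If the gap has length $\delta$, every edge of
$\partial S$ has $|\xi_e'v|\ge\delta$, so \eqref{eq:flux} gives
$\delta|\partial S|\le1$. Call the gap \emph{thin} if $|\partial S|\le\tau$, and
\emph{thick} otherwise. A thick gap is shorter than $1/\tau$.

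\emph{Thin gaps.} The set $S$ of a thin gap is balanced, so
$|b'\one_S|=|\sum_e\xi_e'\one_S|\le|\partial S|$. Each thin gap therefore
contributes at most $1$ in absolute value to \eqref{eq:coarea}. Let
$S^1\supsetneq\dots\supsetneq S^N$ be the sets of the thin gaps, and put
$S^{N+1}=\emptyset$. The sets $D_i=S^i\setminus S^{i+1}$ are disjoint and
nonempty, with $|\partial D_i|\le2\tau$. An edge meets at most two of them. So
for $g=\sum c_i\one_{D_i}$,
\[
g'Lg\le2\sum_ic_i^2|\partial D_i|\le4\tau|g|^2=\mu|g|^2/5 .
\]
By \eqref{eq:dim}, $N\le K$. The thin gaps contribute at most $K$ in all.

\emph{Thick gaps.} Let $\Theta$ be their union and $\theta$ its length. For a
bounded function $a$ on $\Theta$, put $v_a=\int_\Theta a(s)\one_{S_s}ds$. An edge
$e$ lies in $\partial S_s$ for $s$ in an interval of length $|\xi_e'v|$. By the
Cauchy--Schwarz inequality and \eqref{eq:flux},
\begin{equation}\label{eq:energy}
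v_a'Lv_a\le\sum_e|\xi_e'v|\int_\Theta a(s)^2\,\one\{e\in\partial S_s\}\,ds
=\int_\Theta a^2 .
\end{equation}
Taking $a=1$, we see that the thick gaps contribute at most
$|b'v_1|=|\phi'Lv_1|\le\sqrt{T\theta}$ to \eqref{eq:coarea}.

It remains to bound $\theta$. Let $\omega(s)$ be the length of
$\Theta\cap[0,s)$. The values of $\omega\circ v$ include $0$ and $\theta$, and
consecutive values differ by less than $1/\tau$. Put $\ell=4/\tau=80/\mu$ and,
for $1\le i\le\lfloor\theta/\ell\rfloor$,
\[
f_i(y)=\big(\ell/2-|y-(i-\tfrac12)\ell|\big)_+,\qquad
g_i=f_i\circ\omega\circ v .
\]
The $g_i$ have disjoint supports, and each takes a value of at least
$\ell/2-1/\tau=\ell/4$. A combination $g=\sum c_ig_i$ equals $v_a$ for
$a=\sum c_i\dot f_i\circ\omega$, where $\dot f_i$ is the derivative of $f_i$. By
\eqref{eq:energy},
\[
g'Lg\le\ell\sum_ic_i^2\le\frac{16}{\ell}|g|^2=\mu|g|^2/5 .
\]
Now \eqref{eq:dim} gives $\lfloor\theta/\ell\rfloor\le K$, and hence
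$\theta\le160K/\mu$. As $\sqrt{160}<13$, the proof is complete.
\end{proof}

\subsection{Convergence in distribution under $H_0$}

We combine Lemma \ref{lem:pot} with the standard deletion identities of least
squares, which we derive in the form needed for a singular matrix.

\begin{prop}\label{prop:mean}
For large $n$, uniformly in $P\in\Omega$,
\[
E[T\one_{\mathcal E}]\le k+C\big(K^2+m/\sqrt\mu\big).
\]
\end{prop}

\begin{proof}
Let $\phi=L^+b$. Let $\phi_t$ and $T_t$ denote $\phi_G$ and $T_G$ for the sample
graph without edge $t$. Put
\[
y_t=\xi_t'\phi,\qquad z_t=\xi_t'\phi_t,\qquad h_t=\xi_t'L^+\xi_t,\qquad
\Delta=\sum_tY_t'\phi_t .
\]
Since $\phi_t$ is independent of $X_t$, we have $E\Delta=0$. In any multigraph
on $2m$ vertices, a vector $g$ with zero sum on each component satisfies
$g(u)^2\le2m\,g'L_Gg$, as one sees by summing along a path. Thus
$\|L_G^+\|\le4m^2$, and $|\Delta|$ is bounded by a fixed power of $n$. Lemma
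\ref{lem:good} then gives
\begin{equation}\label{eq:Delta}
E[\Delta\one_{\mathcal E}]=-E[\Delta\one_{\mathcal E^c}]=o(1).
\end{equation}

We now work on $\mathcal E$. There $L\phi=b$ and
$(L-\xi_t\xi_t')\phi_t=b-\xi_t$, so
\[
L(\phi-\phi_t)=(1-z_t)\xi_t .
\]
If $R$ is the set of rows, then $L\one_R=\sum\xi_t$, and therefore
$L(\one_R-\phi)=\mu\sigma$. Take the inner product of the last display with
$L^+\xi_t$, with $\one_R-\phi$ and with $\phi$. Using
$T_t=(b-\xi_t)'\phi_t$ in the third case, we get
\begin{align}
y_t-z_t&=(1-z_t)h_t,\label{eq:d1}\\
\mu\sigma'(\phi-\phi_t)&=(1-z_t)(1-y_t)=(1-z_t)^2(1-h_t),\label{eq:d2}\\
T_t&=T-1+(1-z_t)^2(1-h_t).\label{eq:d3}
\end{align}
The $h_t$ are the diagonal entries of the orthogonal projection $H$ of
$\mathbb R^n$ onto $\{(\xi_t'g)_{t\le n}:g\in\mathbb R^{2m}\}$. So
$0\le h_t\le1$ and $\sum h_t\le2m-1=k+1$. Since $T=\sum Y_t'\phi$ and
\eqref{eq:d2} is nonnegative, \eqref{eq:d1} yields
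\begin{equation}\label{eq:loo}
T\le\Delta+\sum_t(1-z_t)h_t\le\Delta+k+1+\sum_th_t|z_t| .
\end{equation}
We split the last sum according to the size of $h_t$.

Consider first the indices with $h_t\le16/\mu$. For these, \eqref{eq:d1} gives
$|z_t|\le2|y_t|+2h_t$, and the sum of the $h_t^2$ is at most $32m/\mu$. As
$\sum y_t^2=T$, they contribute at most $C\sqrt{mT/\mu}+Cm/\mu$.

For the other indices, let $H^F$ be the projection onto
$\{(\xi_t'g)_{t\le n}:g\in F\}$. By (G1),
\[
H^F_{tt}=\sup_{0\ne g\in F}\frac{(\xi_t'g)^2}{g'Lg}\le\frac8\mu .
\]
So $h_t>16/\mu$ implies $h_t\le2(H-H^F)_{tt}$. Since $H-H^F$ is a projection of
rank at most $K$, these $h_t$ add up to at most $2K$. Next, Lemma \ref{lem:pot}
and \eqref{eq:d3} give
\[
|z_t|\le2K+26\sqrt{K/\mu}\,\big(\sqrt T+1+|z_t|\big).
\]
We have $K/\mu\le2m/\mu\to0$, so for large $n$ the last term can be absorbed,
and $|z_t|\le C(K+\sqrt{KT/\mu})$. These indices therefore contribute at most
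$C(K^2+K^{3/2}\sqrt{T/\mu})$.

Let $\bar T=E[T\one_{\mathcal E}]$, which is finite, and let
$\gamma=(K^{3/2}+m^{1/2})/\mu^{1/2}$. From \eqref{eq:Delta}, \eqref{eq:loo} and
Jensen's inequality,
\begin{equation}\label{eq:self}
\bar T\le k+CK^2+C\gamma\sqrt{\bar T}.
\end{equation}
For large $n$ we have $K\le2m\le\mu$, whence $\gamma\le2K$. So \eqref{eq:self}
implies $\sqrt{\bar T}\le C(\sqrt m+K)$. Substitute this in \eqref{eq:self}, and
use $\gamma K\le2K^2$ and $\gamma\sqrt m\le K^{3/2}+m/\sqrt\mu$.
\end{proof}

\begin{thm}\label{thm:exp}
Let $d=2$, assume \emph{(C1)}, and let $P\in\Omega$ be arbitrary, possibly
depending on $n$. Then $T$ is finite with probability tending to one, and
\[
T=U+O_P\Big(\kappa^2+\sqrt{m^3\log m/n}\,\Big).
\]
In particular, \eqref{eq:clt} holds whenever $\kappa=o(m^{1/4})$.
\end{thm}

\begin{proof}
The variable $|W|$ is bounded by a fixed power of $n$. Proposition
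\ref{prop:U} and Lemma \ref{lem:good} therefore give
$E[W\one_{\mathcal E}]\ge k-C(\kappa+\rho)$. Since $T\ge W$, Proposition
\ref{prop:mean} and \eqref{eq:K} show that
\[
E\big[|T-W|\one_{\mathcal E}\big]\le C(\kappa^2+\rho).
\]
Now apply Markov's inequality and parts (ii) and (iii) of Proposition
\ref{prop:U}.
\end{proof}

Together with Lemma \ref{lem:kappa}, this gives the main result.

\begin{thm}\label{thm:main}
Let $d=2$ and assume \emph{(C1)}. Let $P\in\Omega$ be fixed, with a density in
$L^p$ for some $1\le p<2$. Then
\[
T=U+o_P\big(m^{4-2p}+m^{1/2}\big).
\]
Consequently $T/k\to1$ in probability for every density in $L^{3/2}$, and
\eqref{eq:clt} holds for every density in $L^{7/4}$.
\end{thm}

\begin{rem}
Unequal cells are allowed in \cite{BL}, but Theorem \ref{thm:exp} does not
extend to them. Give $I_1$ and $I_2$ the lengths $1/m+n^{-2}$ and $1/m-n^{-2}$.
Let $P$ spread mass $1/m-n^{-2}$ uniformly on each of $I_1\times I_2$ and
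$I_2\times I_1$, mass $2n^{-2}$ on $I_1\times I_1$, and the rest on
$(I_3\cup\dots\cup I_m)^2$. The mean square contingency stays bounded. However,
$\one_{I_1}(x_1)-\one_{I_2}(x_2)$ has nonzero mean, and it vanishes on the whole
sample with probability at least $1-2/n$. On that event $T=\infty$.
\end{rem}

\section{Optimality of the exponent $7/4$}

\subsection{Construction of positive densities}

Our examples consist of one small piece for each dyadic grid. Let
$J_j=(1/(j+1),1/j)$ and $O=(1/2,1]$. The following lemma assembles the pieces.

\begin{lem}\label{lem:glue}
For $j\ge j_0\ge2$ let $0<\varepsilon_j<1$, and let $\nu_j$ be absolutely
continuous measures on $[0,1]^d$ whose masses add up to at most $1/4$. Suppose
that, for each $r$, the $r$-th marginal of $\nu_j$ is Lebesgue measure on a set
$E_{j,r}\subset J_j$ plus a multiple of Lebesgue measure on $O$. Then there is a
measure $\pi$, with a bounded and everywhere positive density, such that
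\[
P=\sum_j(1-\varepsilon_j)\nu_j+\pi\in\Omega
\qquad\text{and}\qquad\pi(x_r\in E_{j,r})\le\varepsilon_j .
\]
\end{lem}

\begin{proof}
Let $\beta$ be the mass of $\sum(1-\varepsilon_j)\nu_j$, and let $f_r$ be its
$r$-th marginal density. Then $f_r=1-\varepsilon_j$ on $E_{j,r}$, $f_r\le1/2$ on
$O$, and $f_r=0$ elsewhere. Give $\pi$ the density
$(1-\beta)^{1-d}\prod_r(1-f_r(x_r))$. Its $r$-th marginal density is $1-f_r$.
\end{proof}

Unless stated otherwise we take $\varepsilon_j=4^{-j^2}$ and $j_0$ large. We
regard each observation as drawn from one component of the mixture $P$.

\subsection{A lower bound for the statistic}

The piece used for $d=2$ is a circulation made of one heavy path and many light
return paths. The sample misses an arc on every return path. Any reweighting
with the right marginals must then give total weight zero to the observations
on each arc of the heavy path.

\begin{thm}\label{thm:low}
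Let $d=2$ and $1<p_0\le7/4$. There is a $P\in\Omega$ with an everywhere positive
density, belonging to $L^p$ for all $p<p_0$, such that
\[
\frac{T-k}{m^{4-2p_0}}\longrightarrow+\infty\quad\text{in probability}
\]
for every sequence $m(n)$ satisfying \emph{(C1)} and \emph{(C2)}.
\end{thm}

\begin{proof}
Put $\alpha=2-p_0\in[1/4,1)$. For $j\ge j_0$ let $m=2^j$ and
$q=\lceil jm^\alpha\rceil<m$. Consider the directed graph made of a trunk
$u_0\to u_1\to\dots\to u_q$ and of $q$ return paths from $u_q$ to $u_0$. Each
return path has $j$ arcs and its own interior vertices. Put flow $q$ on the arcs
of the trunk and flow $1$ on all other arcs. At each of the $qj+1$ vertices the
inflow equals the outflow, and is at most $q$.

Take one copy of this graph for each integer $l\in[2j,j^2]$. Identify all their
vertices with distinct cells of length $1/m$ inside $J_j$. This is possible for
large $j_0$, because only $O(j^4m^\alpha)$ cells are needed. Let $E_j$ be the
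union of these cells.

We define $\nu_j$ as follows. For each arc $u\to w$ of copy $l$, spread $2^{-l}$
times its flow uniformly on the square $u\times w$. For each vertex $u$ of copy
$l$, spread on $u\times u$ the mass $1/m$ minus $2^{-l}$ times the outflow of
$u$. This mass is positive, since $2^{-l}q<1/m$. Both marginals of $\nu_j$ are
Lebesgue measure on $E_j$.

The mass of $\nu_j$ is $O(j^4m^{\alpha-1})$, so Lemma \ref{lem:glue} applies and
defines $P$. The density of $\nu_j$ is at most $m$, so its $p$-th power has
integral $O(j^4m^{p-p_0})$ for $p\ge1$. For $p<p_0$ the $L^p$ norms are thus
summable in $j$, and the density of $P$ is in $L^p$.

Now let $m=2^j$ satisfy (C1) and (C2), and choose $l$ with
$2^{l-3}\le n<2^{l-2}$. For large $n$ we have $l\in[2j,j^2]$, and we look at copy
$l$. Call an arc occupied if its square contains an observation drawn from
$\nu_j$. The following three events have probability tending to one.
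\begin{enumerate}
\item[(a)] No observation drawn from $\pi$ has a coordinate in $E_j$. Indeed,
this fails with probability at most $2n\varepsilon_j$.
\item[(b)] Every return path has an unoccupied arc. Indeed, a given path is
fully occupied with probability at most $(n2^{-l})^j\le m^{-2}$, and there are
fewer than $m$ paths.
\item[(c)] The number $D$ of observations drawn from $\nu_j$ on the arcs of the
trunk is at least $q^2/10$. Indeed, $D$ is binomial with mean
$n(1-\varepsilon_j)q^22^{-l}\ge q^2/9$.
\end{enumerate}

On these events define a function $\psi$ on the cells. Put $\psi(u_i)=q-i$. On
each return path, put $\psi=0$ before the first unoccupied arc and $\psi=q$
after it. Put $\psi=0$ outside copy $l$. With the notation of Section 2, let
$g=(\psi,-\psi)\in\mathbb R^{2m}$. Then $\xi_t'g=1$ for the $D$ observations in
(c), and $\xi_t'g=0$ for all others. As $\one'g=0$, we get $b'g=g'Lg=D$ and
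$|g'Lb|\le\sqrt2\,D|b|$. The choice $\phi=b/\mu+g$ in \eqref{eq:dual} gives
\[
T\ge W+D-2g'Lb/\mu\ge W+D\big(1-\sqrt{8U/\mu}\,\big).
\]
Here $U/\mu=O_P(m/\mu)=o_P(1)$. Lemma \ref{lem:kappa}, applied with
$p=\max(1,2-2\alpha)<p_0$, gives $\kappa=O(m^{2\alpha})$. Since $2\alpha\ge1/2$,
Proposition \ref{prop:U} gives $W-k=O_P(m^{2\alpha})$. Finally
$D\ge j^2m^{2\alpha}/10$, and $2\alpha=4-2p_0$.
\end{proof}

The cases $p_0=3/2$ and $p_0=7/4$ show that neither threshold in Theorem
\ref{thm:main} can be lowered. In particular, for $d=2$, the limit
\eqref{eq:clt} holds for all densities in $L^p$ and all sequences satisfying
(C1) if and only if $p\ge7/4$.

\begin{rem}
Prescribing a slower growth of $m$ does not help. Given any $m(n)$ satisfying
(C1), choose a subsequence along which $j=\lfloor\log_2m\rfloor$ is large and
strictly increasing. For each of its terms use a single copy of the graph, on
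the grid with $m(n)$ cells, with $l=\lfloor\log_2n\rfloor+3$ and
$\varepsilon_j=n^{-2}$. The same proof gives a density, now depending on the
sequence, for which the conclusion of Theorem \ref{thm:low} holds along the
subsequence.
\end{rem}

\begin{rem}
For $0<\alpha<1/4$ the construction gives a positive density in $L^{7/4}$. The
covariance matrix of the $k$ constraints is then invertible. Under (C1) and (C2)
its empirical version is singular with probability tending to one, because the
sample graph is disconnected on the event (a). Nevertheless \eqref{eq:clt}
holds, by Theorem \ref{thm:main}.
\end{rem}

\section{Test of three or more marginal distributions}

We return to the notation of Section 2. For a positive density in $L^2$ the
constraints are uniformly nondegenerate. This follows from a compactness
argument that is classical for additive models; see Breiman and Friedman
\cite{BF}.

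\begin{thm}\label{thm:L2}
Assume \emph{(C1)}. Let $P\in\Omega$ be fixed, with an almost everywhere
positive density whose bivariate marginals are in $L^2$. Then \eqref{eq:clt}
holds. In particular it holds for every positive density in $L^2([0,1]^d)$.
\end{thm}

\begin{proof}
Consider the quadratic form $\int(\sum_ra_r(x_r))^2dP$ on $d$-tuples of centered
functions in $L^2[0,1]$. Its operator is the identity plus a Hilbert--Schmidt
operator. It is injective, because the density is positive. So it is bounded
below by some $\lambda\in(0,1]$. Restricting to step functions, we get
$\phi'M\phi\ge\lambda|\phi|^2$ whenever each of the $d$ blocks of $\phi$ sums to
zero. Since $M\one=d\one$, the same bound holds on the space $V$ of vectors with
equal block sums. This space contains $b$ and the range of $L$.

By \eqref{eq:bern}, $L\succeq(\lambda\mu/2)I$ on $V$ with probability tending to
one. On this event, with
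\[
\eta=b-Lb/\mu=-(M-I)b-(L-\mu M)b/\mu ,
\]
we have $0\le T-W=\eta'L^+\eta\le2|\eta|^2/(\lambda\mu)$. Now
$E|(M-I)b|^2=\mu\tr((M-I)^2\Gamma)\le C\mu\kappa$, while
$|(L-\mu M)b/\mu|^2=O_P(m\log m)$. By Lemma \ref{lem:kappa}, $\kappa=O(1)$. Hence
$T-W=O_P(1)$, and Proposition \ref{prop:U} completes the proof.
\end{proof}

For $d\ge3$ the exponent $2$ cannot be lowered. Three margins can force each
mass in a chain to be half of the preceding one, so that feasibility depends on
a box that is almost never observed. Repeated doubling is a familiar device in
the theory of three-way tables; see De Loera and Onn \cite{DO}.

\begin{thm}\label{thm:three}
Let $d\ge3$. There is a $P\in\Omega$ with an everywhere positive density,
belonging to $L^p$ for all $p<2$, such that $\Pr(T=\infty)\to1$ for every
sequence $m(n)$ satisfying \emph{(C2)}.
\end{thm}

\begin{proof}
For $j\ge j_0$ let $m=2^j$, $N=j^2$, $a=\lceil\sqrt m\rceil/m$ and
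$w_s=2^{-s}/m$. Inside $J_j$ choose disjoint unions of cells
$A_1,\dots,A_N,B_1,\dots,B_N$. Each $A_s$ has length $a$, the set $B_1$ has
length $2a-1/m$, and the other $B_s$ have length $2a$. Put $B_{N+1}=O$. For
$1\le s\le N$ let $\nu_j$ spread uniformly
\[
\begin{array}{lll}
\text{mass }a-w_s&\text{on}&A_s\times B_s\times O\times O^{d-3},\\
\text{mass }a-w_s&\text{on}&O\times B_s\times A_s\times O^{d-3},\\
\text{mass }w_s&\text{on}&A_s\times B_{s+1}\times A_s\times O^{d-3}.
\end{array}
\]
The first and third marginals give mass $a$ to each $A_s$. The second gives
$2(a-w_s)+w_{s-1}=2a$ to $B_s$ for $2\le s\le N$, and $2(a-w_1)=2a-1/m$ to
$B_1$. The total mass is $O(j^2m^{-1/2})$. So Lemma \ref{lem:glue} applies and
defines $P$.

The boxes are disjoint, and on each of them the density of $\nu_j$ is at most
$2^d\sqrt m$. Its $p$-th power thus has integral $O(j^2m^{(p-2)/2})$ for
$p\ge1$. It follows that the density of $P$ is in $L^p$ for every $p<2$.

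Given $m=2^j$, consider
\[
g(x)=\sum_{s=1}^N2^s\big(\one_{A_s}(x_1)-\one_{B_s}(x_2)+\one_{A_s}(x_3)\big).
\]
Every $Q$ that satisfies the constraints in \eqref{eq:T} has
$\int g\,dQ=2/m\neq0$. On the other hand, $g$ vanishes on all the boxes of
$\nu_j$ except the one of mass $w_N$. It also vanishes on all the boxes of
$\nu_i$ for $i\ne j$. Therefore
\[
P(g\ne0)\le w_N+3\varepsilon_j\le4\cdot2^{-j^2}.
\]
With probability at least $1-4n2^{-j^2}$, which tends to one under (C2), the
function $g$ vanishes on the whole sample. No signed measure carried by the
sample then satisfies the constraints.
\end{proof}

\begin{rem}
The last proof does not use the form of the divergence. It applies equally to
empirical likelihood, to raking, and to any other method that must fit the
marginal cell probabilities exactly by reweighting the sample.
\end{rem}

\end{document}
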